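\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}:}

\title{How Simply Can the Slepian-Wolf Rates Be Beaten in Distributed Parameter Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of estimating the parameter of a binary symmetric source pair whose two components are compressed separately. El Gamal and Lai showed that the centralized performance is attainable below the Slepian-Wolf sum rate, because one linear code delivers the modulo-two sum of the observations with exponentially small error for every parameter value whose entropy is below the code rate. Their proof and the related universal coding proofs analyze the error one type at a time. In this paper, we replace that analysis by one average and one application of H\"older's inequality. The code minimizes a single weighted count of collisions, and this count bounds the sum of the squared probabilities of the wrongly decoded words for all parameter values at once. We also treat the boundary rate and alphabets of arbitrary size.
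\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed estimation, two terminals hold correlated sequences $X^n$ and $Y^n$, and a fusion center must infer a parameter $\theta$ of their joint law from one short message per terminal. At rates in the Slepian-Wolf region~\cite{slepian}, the center can rebuild both sequences and nothing is lost. Earlier results~\cite{han,zia} seemed to indicate that lower rates must cost accuracy. El Gamal and Lai~\cite{elgamal} (see also~\cite{journal}) showed otherwise. For binary symmetric sources, $Z^n=X^n\oplus Y^n$ is a sufficient statistic, and the linear scheme of K\"orner and Marton~\cite{korner} conveys it at a smaller sum rate.

The difficulty is that $\theta$ is unknown, so one fixed code has to serve a continuum of sources. Following Csisz\'ar~\cite{csiszar}, the proof in~\cite{elgamal} bounds the number of confusable words for each joint type, finds a matrix that obeys all these bounds together, and then sums over typical and atypical types separately. Universal source codes have also been derived from hash families by Koga~\cite{koga} and by Muramatsu and Miyake~\cite{muramatsu}. The latter proof is the shortest earlier one that we know, and it too rests on estimates for type classes.

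In this paper, we give a proof that needs none of these estimates. The key idea is to control the sum of the \emph{squared} probabilities of the wrongly decoded words. Give each word a weight that dominates its probability under every $\theta$, and decode to the heaviest candidate. A word is lost only if it collides with a word at least as heavy, so its squared probability is at most the product of the two weights. The total of these products does not involve $\theta$, and its average over all matrices can be read off. H\"older's inequality then turns the squares back into an error probability.

Several ingredients are borrowed. The two-step scheme and the estimator are those of~\cite{elgamal}, the use of linearity is from~\cite{korner}, and our binary decoder is the minimum entropy decoder of~\cite{csiszar}. The weight is, up to normalization, Laplace's mixture, familiar from enumerative coding~\cite{cover}. Averaging collisions is the basic device of universal hashing~\cite{carter}, product weights on pairs of hypotheses appear in active learning~\cite{golovin}, and differentiating an exponent at zero follows Gallager~\cite{gallager}. Our contribution is the error analysis through the squared probabilities.

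Section~\ref{sec:formulation} fixes the model. Section~\ref{sec:binary} proves the main result, and Section~\ref{sec:general} carries the argument over to larger alphabets. Section~\ref{sec:comparison} compares it with earlier proofs, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}
The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d.\ with a law that depends on an unknown $\theta$. Terminal $A$ sends $g_1(X^n)$, terminal $B$ sends $g_2(Y^n)$, and terminal $C$ computes an estimate $\hat\theta$ from the two messages. A scheme has rate $R$ if each $g_i$ takes at most $2^{nR}$ values. Unequal rates are covered by taking $R=\min(R_X,R_Y)$. A scheme is \emph{universal} if all its maps are deterministic and depend only on $n$ and $R$.

The variance index is
\begin{equation}
V[\hat\theta]=\lim_{n\to\infty}n\Var_\theta[\hat\theta].
\end{equation}
Let $I(\theta)$ be the Fisher information of one uncompressed pair. By the Cram\'er-Rao bound, an unbiased centralized estimator has variance at least $1/(nI(\theta))$. Accordingly, $\hat\theta$ is called an \emph{asymptotically minimum variance unbiased estimator} (MVUE) if $\E_\theta[\hat\theta]\to\theta$ and $V[\hat\theta]=1/I(\theta)$. The goal is to achieve this with a universal scheme that violates the Slepian-Wolf condition
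\begin{equation}\label{eq:sw}
2R\ge H_\theta(X,Y).
\end{equation}

We write $\log$ for the base-two logarithm and $h$ for the binary entropy function. The letters $z$ and $u$ denote row vectors of length $n$.

\section{Binary Symmetric Case}\label{sec:binary}
Let $Y$ be a uniform bit and let $X=Y\oplus Z$, where $Z$ is independent of $Y$ and $\Pr(Z=0)=\theta\in(0,1)$. Then
\[
H_\theta(X|Y)=H_\theta(Y|X)=h(\theta),\quad H_\theta(X,Y)=1+h(\theta).
\]
If $t(z)$ is the number of zeros in $z$, the law of $Z^n$ is
\[
P(z)=\theta^{t(z)}(1-\theta)^{n-t(z)}.
\]
The two steps below prove Theorems~1 and~2 of~\cite{elgamal}. Those theorems are printed with the hypothesis $R\ge h(\theta)$. The case of equality needs a correction, which we give in Section~\ref{sub:boundary}.

\subsection{Step 1: Computing $Z^n$}

\begin{theorem}\label{thm:decode}
For every $R>0$ there is a universal scheme of rate $R$, with the same linear encoder at both terminals, whose output $\hat Z^n$ has the following property. For every $\theta$ with $h(\theta)<R$, the probability $P_e=\Pr(\hat Z^n\ne Z^n)$ tends to zero exponentially in $n$.
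\end{theorem}

\begin{IEEEproof}
Let $w(z)=1/\binom{n}{t(z)}$. Words with the same number of zeros are equally likely, and their weights add up to one. Hence, for every $\theta$,
\begin{equation}\label{eq:weight}
P(z)\le w(z),\qquad \sum_z w(z)=n+1.
\end{equation}

\step{Code Generation}
Let $k=\lfloor nR\rfloor$. Choose the binary $n\times k$ matrix $G$ to minimize the sum over ordered pairs
\[
\Phi(G)=\sum_{z\ne u:\ zG=uG}w(z)w(u).
\]
A given pair $z\ne u$ appears in this sum for a fraction $2^{-k}$ of all matrices, since every column must lie in the hyperplane orthogonal to $z\oplus u$. The minimum is at most the average, so
\begin{equation}\label{eq:phi}
\Phi(G)\le(n+1)^2\,2^{-k}.
\end{equation}

\step{Encoding}
The messages are $X^nG$ and $Y^nG$.

\step{Decoding}
Terminal $C$ adds the messages to get $Z^nG$ and outputs $\hat Z^n=\phi(Z^nG)$. Here $\phi(v)$ is a word $u$ that maximizes $w(u)$ subject to $uG=v$, with ties broken by a fixed rule.

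\step{Error Probability Analysis}
Let $\mathcal B=\{z:\phi(zG)\ne z\}$. For each $z\in\mathcal B$, the pair $(z,\phi(zG))$ contributes at least $w(z)^2\ge P(z)^2$ to $\Phi(G)$. Therefore, for every $\theta$,
\begin{equation}\label{eq:squares}
\sum_{z\in\mathcal B}P(z)^2\le(n+1)^2\,2^{-k}.
\end{equation}
For $s>0$, write $P=(P^2)^{\frac{s}{1+s}}(P^{1-s})^{\frac1{1+s}}$ and sum over $\mathcal B$. H\"older's inequality gives
\begin{align}
P_e^{1+s}&\le\Big(\sum_{z\in\mathcal B}P(z)^2\Big)^{s}\sum_z P(z)^{1-s}\nonumber\\
&\le(n+1)^{2s}\,2^{n\Lambda(s)-sk},\label{eq:main}
\end{align}
where $\Lambda(s)=\log\big(\theta^{1-s}+(1-\theta)^{1-s}\big)$. Since $\Lambda(0)=0$ and $\Lambda'(0)=h(\theta)<R$, some $s>0$ has $\Lambda(s)<sR$. For this $s$, the bound~\eqref{eq:main} decays exponentially.
\end{IEEEproof}

\subsection{Step 2: Estimation}

\begin{theorem}\label{thm:estimate}
With the scheme of Theorem~\ref{thm:decode}, $\hat\theta=t(\hat Z^n)/n$ is an asymptotically MVUE whenever $h(\theta)<R$. Its variance index is the centralized optimum $\theta(1-\theta)$.
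\end{theorem}

\begin{IEEEproof}
The count $T=t(Z^n)$ is binomial with parameters $n$ and $\theta$. The likelihood of $(X^n,Y^n)$ is $2^{-n}\theta^T(1-\theta)^{n-T}$, with score $(T-n\theta)/(\theta(1-\theta))$. Thus $1/I(\theta)=\theta(1-\theta)$, and the unbiased centralized estimator $\hat\theta_c=T/n$ meets the Cram\'er-Rao bound.

The difference $\hat\theta-\hat\theta_c$ lies in $[-1,1]$ and vanishes when $\hat Z^n=Z^n$. Hence $|\E_\theta[\hat\theta]-\theta|\le P_e$, and the triangle inequality for standard deviations gives
\begin{equation}\label{eq:sd}
\Big|\sqrt{n\Var_\theta[\hat\theta]}-\sqrt{\theta(1-\theta)}\Big|\le\sqrt{nP_e}.
\end{equation}
By Theorem~\ref{thm:decode}, $nP_e\to0$.
\end{IEEEproof}

For $\theta\ne1/2$, every $R$ with $h(\theta)<R<(1+h(\theta))/2$ violates~\eqref{eq:sw} and yet yields the centralized performance. This completes the proof of the main result of~\cite{elgamal}.

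\subsection{The Boundary Rate}\label{sub:boundary}
Suppose that $R=h(\theta)$. If $\theta=1/2$, then $k=n$ and the minimizer of $\Phi$ is invertible, so $P_e=0$ and both theorems hold. For every other $\theta$, the conclusion of Theorem~\ref{thm:decode} is false at this rate. The centralized performance is nevertheless attained if a few samples are discarded.

\begin{theorem}\label{thm:boundary}
(a) If $R=h(\theta)$ and $\theta\ne1/2$, every scheme of rate $R$ for computing $Z^n$ has $\liminf_n P_e\ge1/2$.

(b) Apply Steps 1 and 2 to the first $m=\lfloor n-n^{2/3}\rfloor$ samples, keeping $k=\lfloor nR\rfloor$. The resulting estimator is an asymptotically MVUE whenever $h(\theta)\le R$.
\end{theorem}

\begin{IEEEproof}
(a) Given $Y^n$, the word $Z^n$ still has law $P$, and the decoder has at most $2^{nR}$ possible outputs. Hence
\[
1-P_e\le\Pr\big(-\log P(Z^n)<nR+n^{1/4}\big)+2^{-n^{1/4}}.
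\]
Here $-\log P(Z^n)$ is a sum of $n$ i.i.d.\ terms with mean $R$ and positive variance. By the central limit theorem, the right side tends to $1/2$.

(b) Use~\eqref{eq:main} with length $m$ and $s=n^{-1/2}$. Since $\Lambda(s)\le sR+O(s^2)$, we have $m\Lambda(s)-sk\le-Rn^{1/6}+O(1)$, and so $nP_e\to0$. Now apply the proof of Theorem~\ref{thm:estimate} with $m$ samples, and note that $n/m\to1$.
\end{IEEEproof}

\section{Extension}\label{sec:general}
The larger family in~\cite{elgamal} has alphabet $\{0,\dots,M-1\}$ and $0<\theta<1/(M-1)$. Here $Y$ is uniform, and $Z=X+Y\bmod M$ is independent of $Y$ and takes each value other than $M-1$ with probability $\theta$. Thus $H_\theta(X|Y)=H_\theta(Y|X)=H_\theta(Z)$. Let $t(z)$ count the entries of $z$ other than $M-1$, and put
\[
w(z)=\Big[\tbinom{n}{t(z)}(M-1)^{t(z)}\Big]^{-1},\qquad k=\Big\lfloor\frac{nR}{\log M}\Big\rfloor.
\]
Then~\eqref{eq:weight} still holds for the law $P$ of $Z^n$.

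For prime $M$, the proof of Section~\ref{sec:binary} carries over with $M^{-k}$ in place of $2^{-k}$. Composite $M$ raises an issue that is not addressed in~\cite{elgamal}: for $M=4$, two distinct words that agree modulo $2$ collide under a fraction $2^{-k}$ of the matrices, not $4^{-k}$. As is usual for group codes~\cite{como,krithivasan}, we sort the pairs by the subgroup that their difference generates.

\begin{theorem}\label{thm:general}
For all $M\ge2$ and $R>0$, there is a universal linear scheme of rate $R$ such that, whenever $H_\theta(Z)<R$, the probability $P_e$ decays exponentially and $\hat\theta=t(\hat Z^n)/(n(M-1))$ is an asymptotically MVUE with
\begin{equation}\label{eq:varM}
V[\hat\theta]=\frac{\theta(1-(M-1)\theta)}{M-1}.
\end{equation}
With the shortening of Theorem~\ref{thm:boundary}(b), the estimation claim holds whenever $H_\theta(Z)\le R$.
\end{theorem}

\begin{IEEEproof}
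Let $d$ range over the divisors of $M$ with $1\le d<M$. Let $w_d(z)$ and $P_d(z)$ be the total weight and the total probability of the words congruent to $z$ modulo $d$. For $z\ne u$, let $d(z,u)=\gcd(M,z_1-u_1,\dots,z_n-u_n)$.

\step{Code Generation}
Choose the $n\times k$ matrix $G$ over $\mathbb Z_M$ to minimize
\[
\Phi(G)=\sum_{z\ne u:\ zG=uG}\Big(\frac{M}{d(z,u)}\Big)^{k}\frac{w(z)w(u)}{w_{d(z,u)}(z)}.
\]
If $d(z,u)=d$, then $a\mapsto(z-u)\cdot a$ is a homomorphism from $\mathbb Z_M^n$ onto $d\mathbb Z_M$, so the pair collides for a fraction $(d/M)^k$ of the matrices. For fixed $z$ and $d$, the words $u$ with $d(z,u)=d$ have total weight at most $w_d(z)$. Averaging therefore gives $\Phi(G)\le M(n+1)$. We encode and decode as before, modulo $M$.

\step{Error Probability Analysis}
Let $\mathcal B_d$ consist of the wrongly decoded $z$ with $d(z,\phi(zG))=d$. As in~\eqref{eq:squares},
\[
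\sum_{\mathcal B_d}P^2/w_d\le M(n+1)(d/M)^k.
\]
Summing one congruence class at a time shows that $\sum_z Pw_d/P_d=n+1$. By H\"older's inequality with three factors,
\begin{align}
P(\mathcal B_d)^{1+2s}
&\le\Big(\sum_{\mathcal B_d}\frac{P^2}{w_d}\Big)^{s}
\Big(\sum_z\frac{Pw_d}{P_d}\Big)^{s}\sum_zP^{1-s}P_d^{s}\nonumber\\
&\le M^s(n+1)^{2s}\,2^{n\Lambda_d(s)-sk\log(M/d)}.\label{eq:mainM}
\end{align}
Here $2^{\Lambda_d(s)}$ is the value of the last sum for $n=1$, so $\Lambda_d(0)=0$ and $\Lambda_d'(0)=H_\theta(Z\,|\,Z\bmod d)$. Put $c_d=\log(M/d)/\log M>0$. Since $k\log(M/d)=nc_dR+O(1)$, exponential decay follows as before once we show that
\begin{equation}\label{eq:entropy}
H_\theta(Z\,|\,Z\bmod d)\le c_d\,H_\theta(Z).
\end{equation}

\step{Entropy Comparison}
For $d=1$, \eqref{eq:entropy} is an equality, so let $d>1$. Put $\lambda=1-M\theta\in(-\frac1{M-1},1)$. For $q\in\{d,M\}$, the law of $Z\bmod q$ has $q-1$ masses $(1-\lambda)/q$ and one mass $(1+(q-1)\lambda)/q$. Let $e_q(\lambda)$ be its entropy to base $q$. Then~\eqref{eq:entropy} says that $F=e_d-e_M\ge0$. We have $F(0)=F'(0)=F(1)=0$, and differentiation gives
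\[
e_q''(\lambda)=\frac{-1}{(1-\lambda)\ell_q(\lambda)},\qquad
\ell_q(\lambda)=\Big(\lambda+\frac1{q-1}\Big)\ln q>0.
\]
So $F''$ has the sign of $\ell_d-\ell_M$. This is a decreasing affine function, and it is positive at $0$ because $\ln q/(q-1)$ decreases in $q$. Hence $F$ is convex up to some $\lambda_0\in(0,1]$ and concave on $[\lambda_0,1]$. On the convex part, $F\ge0$ because $F(0)=F'(0)=0$. On the concave part, $F\ge0$ because this holds at both endpoints.

\step{Estimation}
The count $T=t(Z^n)$ is binomial with parameters $n$ and $(M-1)\theta$, and the centralized score is
\[
\frac{T-n(M-1)\theta}{\theta(1-(M-1)\theta)}.
\]
So $1/I(\theta)$ is the right side of~\eqref{eq:varM}, and the unbiased estimator $T/(n(M-1))$ meets the Cram\'er-Rao bound. The argument of~\eqref{eq:sd} transfers this to $\hat\theta$. For the shortened scheme with $s=n^{-1/2}$, the power of $2$ in~\eqref{eq:mainM} has exponent at most $-c_dRn^{1/6}+O(1)$, so again $nP_e\to0$.
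\end{IEEEproof}

\section{Comparison with Earlier Proofs}\label{sec:comparison}
A proof of Theorem~\ref{thm:decode} has three tasks, and each is lighter here.

\emph{Bounding the competitors of a word.} In~\cite{elgamal}, this uses the sizes of conditional type classes. In~\cite{muramatsu}, it uses a bound on the number of words of smaller empirical entropy. In our proof the competitors are never counted, and no binomial coefficient is estimated. Only~\eqref{eq:weight} is used.

\emph{Finding one matrix for all $\theta$.} In~\cite{elgamal}, Markov's inequality is applied to each joint type and followed by a union bound. Recent work on universal channel decoding also selects its code by Markov's inequality~\cite[Thm.~9]{elkayam}. The calculation in~\cite[Sec.~VI-A]{muramatsu} bounds the ensemble average for a fixed source and leaves the selection implicit. Here there is a single objective $\Phi$, and it does not contain $\theta$.

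\emph{Obtaining exponential decay.} In~\cite{elgamal}, this takes a typicality split, Pinsker's inequality and a continuity estimate for entropy. In~\cite{muramatsu}, it takes the divergence bound for type classes, a sum over types and the positivity of a minimum over distributions. Here it takes~\eqref{eq:main} and one derivative.

We have not tried to match the error exponents of~\cite{csiszar,muramatsu}. The theorem of~\cite{elgamal} asserts only that the exponent is positive, and by~\eqref{eq:sd} its value does not affect the variance index.

\section{Conclusion}\label{sec:conclusion}
We have given a short, self-contained proof of the theorem of El Gamal and Lai that centralized estimation accuracy is attainable outside the Slepian-Wolf region. Universality comes from the single inequality~\eqref{eq:squares}, and exponential reliability follows from it by H\"older's inequality. We have also shown that the centralized accuracy persists at the boundary rate, where reliable recovery of the sum generally fails, and that the result holds for every alphabet size.

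\end{document}
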